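\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde O}

\title{Learning curves for continual learning over polynomially many tasks:\\ A proof on the sphere and the worst case of self-knowledge forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karakida and Akaho used the replica method to predict the generalization error of a network trained sequentially in the neural tangent kernel (NTK) regime. Their theorems cover two tasks with correlated targets, or a fixed number of tasks with one target. We prove a formula that contains both predictions and remains valid for polynomially many tasks. It holds for dot-product kernels with positive Taylor coefficients on the sphere in $\mathbb R^D$, including deep ReLU NTKs, and makes no Gaussian approximation of the features. Each task may have its own sample size, noise level and square-integrable target. The relative error is $D^{-1/2}$ up to logarithms, uniformly over the task sequence. We then study what happens over many tasks with one target. Equal sample sizes give an explicit staircase whose plateaus exceed those of joint training by a factor between one and two, and the error for a fixed target can increase. For unbalanced sample sizes, we determine the exact worst-case factor of forgetting. It diverges with the polynomial degree learned in the first task.
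\end{abstract}

\section{Introduction}

A wide network that is trained to convergence on one task after another performs a sequence of kernel ridge-less regressions, each on the residual left by the previous ones. \citet{ka} computed learning curves for this process. Their Theorem~1 gives forward and backward transfer between two tasks, and their Theorem~4 treats a fixed number of tasks with a common target. They found that retraining on the same target can help or harm, depending on the sample sizes, and named these effects self-knowledge transfer and forgetting.

Two questions remain. One is whether the formulas are true for an actual NTK, since the derivation assumes replica symmetry and treats the features as Gaussian. The other is what happens when the number of tasks grows. Tasks with $D^l$ samples need about $D^{m-l}$ repetitions to learn a component of degree $m>l$. An approximation that is accurate for each single task need not survive that many compositions.

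This study answers both questions for uniform inputs on a high-dimensional sphere. First, we prove a deterministic recursion for the expected error on any test target. Its relative error is $O(D^{-1/2}\log^C D)$ whenever the total sample size is polynomial in $D$ (Section~\ref{sec:main}). The formulas of Karakida and Akaho are special cases. Second, we solve the recursion for a growing number of equal-sized tasks and obtain the exact cost of sequential training relative to joint training (Section~\ref{sec:equal}). Finally, we maximize self-knowledge forgetting over all schedules of sample sizes (Section~\ref{sec:worst}).

\section{Related work}

\noindent{\bf Method of analysis.}
The replica formula for a single task is due to \citet{bordelon} and \citet{canatar}. On the sphere, \citet{ghorbani} proved the staircase shape of the learning curve, and \citet{xiao} obtained its limit for $N\asymp D^l$. The closest single-task result is that of \citet{ms}. Under a moment-growth condition on the target, they prove a high-probability relative error of order $(D^{\ell-1}/N)^{1/2}+(N/D^{\ell+1})^{1/2}$ up to logarithms, where $\ell$ is the integer nearest to $\log N/\log D$. This is $D^{-1/4}$ halfway between two integer scales. Our rate is $D^{-1/2}$ at every scale and needs no condition on the target, but it concerns the expected error only.

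We borrow several ideas. That high degrees act as a ridge goes back to \citet{ghorbani}. Leave-one-out expansions are standard in random matrix theory and the cavity method; see \citet{simon} for kernels. Volterra equations for the risk appear in the analysis of SGD by \citet{paquette}.

\medskip\noindent{\bf Continual learning.}
The NTK formulation was introduced by \citet{bennani} and \citet{doan}. The rigorous exact formulas that we know of concern linear models. \citet{lin} treat isotropic Gaussian inputs. \citet{zhao}, \citet{karpel1} and \citet{karpel2} treat linear transforms of independent entries, with sample size proportional to dimension and the number of tasks fixed while the dimension diverges. Kernel features are dependent, have infinitely many spectral scales, and are not covered by these results. Worst-case analyses \citep{evron,dd} allow any number of tasks but give rates for jointly realizable problems instead of learning curves. \citet{zhang} obtain rates for SGD with dot-product kernels.

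\section{Preliminaries}

\subsection{Sequential training in the NTK regime}

Inputs are uniform on $\mathbb S^{D-1}$, and $\|\cdot\|$ is the $L^2$ norm for this probability measure. Fix, independently of $D$,
\[
h(t)=\sum_{k\ge0}a_kt^k,\qquad a_k>0,\qquad \sum_k a_k=1 .
\]
The normalization does not affect ridge-less regression, and $h$ need not be smooth at $\pm1$. The Gaussian kernel is an example. So is the NTK of a bias-free ReLU network with at least two hidden layers. Indeed, that NTK is a sum of series with non-negative coefficients. One summand is an iterate, at least two-fold, of the non-polynomial arc-cosine kernel $1/\pi+t/2+\cdots$, and such an iterate has only positive coefficients.

The kernel $\Theta(x,x')$ is either $h(x^\top x')$ or its {\it centered} version, obtained by subtracting its mean. The latter is the convention $\eta_0=0$ of \citet{ka}.

Task $n=1,\dots,K$ has $N_n$ i.i.d.\ inputs $X_n$ and labels $y_n=\bar f_n(X_n)+\varepsilon_n$, where $\bar f_n\in L^2$. The entries of $\varepsilon_n$ are i.i.d.\ with mean zero and variance $\sigma_n^2$. All inputs and noises are independent. Starting from $f_0\in L^2$, the model is updated by
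\begin{equation}
f_n(x)=f_{n-1}(x)+\Theta(x,X_n)\Theta(X_n)^{-1}\big(y_n-f_{n-1}(X_n)\big),\label{update}
\end{equation}
where $\Theta(X)$ is the Gram matrix. We assume that, for a fixed integer $L\ge1$,
\begin{equation}
\sum_{n=1}^KN_n\le D^L,\qquad\text{and }N_n\ge D/L\text{ for all $n$ if the kernel is not centered.}\label{budget}
\end{equation}
For the centered kernel, tasks with a single sample are allowed.

\subsection{Spectral quantities of a single task}

Let $P_k$ be the projection onto the spherical harmonics of degree $k$, and let $B_k$ be their dimension. The integral operator of $\Theta$ is $S=\sum_k\eta_kP_k$, and we put $\mu_k=B_k\eta_k$. For a sample size $N$, define $\kappa>0$ and the related quantities by
\begin{equation}
\sum_k\frac{\mu_k}{\kappa+N\eta_k}=1,\qquad q_k=\frac{\kappa}{\kappa+N\eta_k},\qquad
\gamma_k=\frac{B_k(1-q_k)^2}{N}=\frac{\mu_kq_k(1-q_k)}{\kappa}.\label{kappa}
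\end{equation}
Write $\gamma=\sum_k\gamma_k<1$ and $\mathbf q=\sum_kq_kP_k$. An additional index $n$ means $N=N_n$.

The constants $c,C>0$ depend only on $h$ and $L$, and $D$ is larger than such a constant. Both $X\lesssim Y$ and $X=\tO(Y)$ mean $|X|\le C(\log D)^CY$.

\section{Learning curves for arbitrary task sequences}\label{sec:main}

Set $\tilde f_0=f_0$ and $v_{0,k}=0$, and define
\begin{align}
\tilde f_n&=\mathbf q_n\tilde f_{n-1}+(I-\mathbf q_n)\bar f_n,\nonumber\\
U_n&=\frac{1}{1-\gamma_n}\Big(\sigma_n^2+\|\bar f_n-\tilde f_n\|^2+\sum_kq_{n,k}^2v_{n-1,k}\Big),\label{rec}\\
v_{n,k}&=q_{n,k}^2v_{n-1,k}+\gamma_{n,k}U_n.\nonumber
\end{align}
Here $\gamma_n=\sum_k\gamma_{n,k}$. The three lines predict the mean of the model, its test loss on the current task, and its variance in degree $k$.

\begin{thm}\label{main}
Under (\ref{budget}), for all $f_0,\bar f_1,\dots,\bar f_K,g\in L^2$, all noise levels and all $n\le K$,
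\begin{equation}
\E\|g-f_n\|^2=\big(1+\tO(D^{-1/2})\big)\Big(\|g-\tilde f_n\|^2+\sum_kv_{n,k}\Big).
\end{equation}
The implied constants depend only on $h$ and $L$.
\end{thm}

Taking $g=\bar f_n$ gives knowledge transfer, and taking an earlier target gives backward transfer. The estimate is multiplicative, so it also determines ratios of errors that tend to zero. By conditioning, it applies to targets and initializations that are random and independent of the samples.

The proof is in Section~\ref{app:main} and rests on a lemma for one task. Call $w=(w_k)_{k\ge0}$ {\it admissible} if
\[
0\le w_k\le1,\qquad w_1\le\dots\le w_{L+1},\qquad w_{L+1}\ge1/2,\qquad w_0\le w_1\text{ if }\eta_0>0 .
\]
Put $\|u\|_w^2=\sum_kw_k\|P_ku\|^2$ and $\Gamma(w)=\sum_kw_k\gamma_k$. Let $l$ be the integer with $D^l\le N<D^{l+1}$. Set $\omega=D^l/N+N/D^{l+1}$ if $l\ge1$, and $\omega=1$ if $l=0$.

\begin{lem}\label{one}
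Train from zero on one task with target $f\in L^2$, noise variance $\sigma^2$ and a sample size $N$ allowed by (\ref{budget}). Let $r$ be $f$ minus the trained model, and $U=\sigma^2+\E\|r\|^2$. Then $U\le C(\|f\|^2+\sigma^2)$, and
\begin{align}
\E r&=\mathbf qf+(I-\mathbf q)z\quad\text{for some $z$ with }\|z\|^2\lesssim(\omega/D)\,U,\label{onemean}\\
\E\|r-\E r\|_w^2&=\big(1+\tO(D^{-1/2})\big)\Gamma(w)\,U\quad\text{for every admissible }w.\label{onevar}
\end{align}
\end{lem}

\noindent{\bf Accumulation of errors.}
The error in (\ref{onemean}) carries the factor $I-\mathbf q$. A task that hardly changes a degree therefore contributes almost no approximation error to it. The variance created by one task acts as noise for later tasks, and we show that this feedback is a strict contraction when task $n$ is weighted by $\kappa_n$. These two facts limit the loss over the whole sequence to a power of $\log D$.

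\subsection{The replica predictions}

Suppose that $f_0=0$ and that the targets are random. In an orthonormal eigenbasis, let the coefficients of degree $k$ have second moment $\eta_k^2$, with cross moment $\rho\eta_k^2$ between targets A and B. This is the model of \citet{ka}.

\begin{cor}\label{replica}
Under (\ref{budget}), the following formulas hold up to a factor $1+\tO(D^{-1/2})$.

(i) After noise-less training on A and then B, the expected errors on B and on A are
\begin{align*}
E_{A\to B}&=\sum_kB_k\Big[2(1-\rho)(1-q_{A,k})+\frac{q_{A,k}^2}{1-\gamma_A}\Big]\frac{q_{B,k}^2\eta_k^2}{1-\gamma_B},\\
E^{back}_{A\to B}&=E_{A\to B}+2(1-\rho)\sum_kB_k\eta_k^2\,(1-2q_{B,k}+q_{A,k}q_{B,k}).
\end{align*}

(ii) For a common target, sample size $N$ and noise variance $\sigma^2$, the expected error after $n+1\ge2$ tasks is
\[
\frac{\tilde q^\top\mathcal Q^{n-1}\tilde q}{(1-\gamma)^2}+\sigma^2\Big(\frac{\gamma}{1-\gamma}+\frac{N}{\kappa^2(1-\gamma)^2}\sum_{j=0}^{n-1}\tilde q^\top\mathcal Q^j\tilde q\Big),\qquad
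\mathcal Q=\operatorname{diag}(q_i^2)+\frac{N\tilde q\tilde q^\top}{(1-\gamma)\kappa^2},
\]
where $\tilde q_i=\eta_iq_i^2$ and $i$ runs over the eigenvalues with multiplicity.
\end{cor}

These are the formulas in Theorems~1 and~4 of \citet{ka}. The second is now valid for as many as $D^L/N$ tasks. See Section~\ref{app:replica} for the derivation.

\section{Learning curves of many tasks with one target}\label{sec:many}

In this section the kernel is centered and $f_0=0$. All tasks share a mean-zero target $\bar f$ and a noise variance $\sigma^2$. These may depend on $D$, subject to $\|\bar f\|^2+\sigma^2\le1$. Limits are taken as $D\to\infty$, and $X\ll Y$ means $X/Y\to0$. Define
\[
\cL_n=\sigma^2+\E\|\bar f-f_n\|^2,\qquad t_m=\sigma^2+\|P_{>m}\bar f\|^2,\qquad b_m=\sum_{k>m}a_k.
\]
By Theorem~\ref{main}, one task with $D^m\ll N\ll D^{m+1}$ samples has test loss $t_m+o(1)$, in agreement with \citet{ghorbani}. The two theorems below are proved in Section~\ref{app:many}.

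\subsection{Self-knowledge transfer with equal sample sizes}\label{sec:equal}

\begin{thm}\label{stair}
Fix integers $0\le l<m$. Let every task have size $N\ll D^{l+1}$, with $N\gg D^l$ if $l\ge1$. Suppose that $nN/B_m\to\tau\in(0,\infty]$ and $nN\ll D^{m+1}$. With $H_j=(b_l+b_j)/(2b_l)$,
\[
\cL_n=\frac{t_m}{H_m}+\Big(\frac{t_{m-1}}{H_{m-1}}-\frac{t_m}{H_m}\Big)\exp\Big(-\frac{2a_mH_m}{b_lH_{m-1}}\,\tau\Big)+o(1).
\]
\end{thm}

Thus small tasks learn degree $m$ at the same total sample scale $D^m$ as joint training. The price is the factor $1/H_m\in(1,2)$ on the plateau.

\medskip\noindent{\bf Forgetting with equal sample sizes.}
Let $\sigma=0$ and let $\bar f$ be a unit harmonic of degree $m+1$. Then $\cL_1\to1$, whereas $\cL_n\to1/H_m>1$ for $\tau=\infty$. The monotonic decrease found by \citet{ka} therefore relies on their average over targets.

\subsection{The worst case of self-knowledge forgetting}\label{sec:worst}

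\citet{ka} observed that one small task after a large one multiplies the error by $1/(1-\gamma_B)$. We now allow any continuation. Put
\[
\theta_k^*=\max_{0\le q\le1}\frac{a_kq}{(a_kq+b_k)(1+q)}
=\begin{cases}a_k/(2a_k+2b_k)&(a_k\le b_k),\\ a_k/(\sqrt{a_k}+\sqrt{b_k})^2&(a_k>b_k).\end{cases}
\]

\begin{thm}\label{worst}
Fix $m\ge1$, and let $N_1\gg D^m$ and $2N_1\le R\ll D^{m+1}$. Then $\cL_1=t_m+o(1)$ and
\[
\max_{K,N_2,\dots,N_K:\ \sum_{n=1}^K N_n\le R}\ \cL_K=t_m\prod_{k=1}^m\frac1{1-\theta_k^*}+o(1).
\]
For every $h$, the product tends to infinity with $m$.
\end{thm}

The maximum is approached by sample sizes that decrease through the scales $D^m,D^{m-1},\dots,D$. Each phase stores variance in one degree. The smaller tasks that follow cannot remove it, and they fit it as additional noise. Forgetting can thus be arbitrarily severe even though every task has the same data distribution.

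\section{Discussion}

We proved that one recursion describes sequential kernel interpolation over polynomially many tasks, with a vanishing relative error. It confirms the replica predictions and shows that the schedule of sample sizes alone can cause an unbounded amount of forgetting. Our results concern expected errors, a fixed kernel profile, and uniform inputs in high dimension. Rotation invariance is used throughout, so we make no claim about the replica formulas in fixed dimension or for other input distributions. Those cases, and shifts of the input distribution between tasks, are natural next steps.

\appendix
\part*{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Training on one task}

\subsection{Notations and standard facts}

Write $\Theta_x=\Theta(\cdot,x)$, and let $\cH$ be the reproducing kernel Hilbert space. An event is {\it overwhelming} if its complement has probability $O(D^{-A})$ for every fixed $A$, uniformly in $N$.

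We use the following facts on spherical harmonics \citep{ah}. We have $\Theta(x,x')=\sum_k\mu_kQ_k(x^\top x')$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. The $B_k$ are non-decreasing, with $B_0=1$, $B_1=D$ and $B_k\sim D^k/k!$ for fixed $k$. Laplace's formula is $Q_k(t)=\E(t+\mathrm i\sqrt{1-t^2}\,u)^k$, where $u$ is a coordinate of a uniform point of $\mathbb S^{D-2}$. The base of this power has modulus at most $\min(1,|t|+|u|)$. Hence $|Q_k|\le1$, and for fixed $j$,
\begin{equation}
\sup_{k\ge j}|Q_k(t)|\lesssim D^{-j/2}\qquad\text{if }|t|\le D^{-1/2}\log D.\label{gegen}
\end{equation}
The monomial $t^j$ is a convex combination of $Q_0,\dots,Q_j$, and the weight of $Q_j$ tends to one. Thus $\sum_k\mu_k\le1$ and $\sum_{k\ge1}|\mu_k-a_k|\to0$. Also $\mu_0\to a_0$, except in the centered case, where $\mu_0=0$.

We also use two concentration inequalities.
\begin{itemize}
\item[(C1)] If $M_i$ are independent positive semi-definite $d\times d$ matrices with $\|M_i\|_{op}\le\varrho$ and $\sum_i\E M_i=I$, then $\Pr(\lambda_{\min}(\sum_iM_i)\le1/2)\le d\,e^{-1/(8\varrho)}$ \citep{tropp}.
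\item[(C2)] Give $(\mathbb S^{D-1})^N$ the distance $(\sum_i|x_i-x_i'|^2)^{1/2}$. A uniform point lies within distance $t$ of any given set of measure at least $1/3$, except with probability $Ce^{-cDt^2}$. The constants are universal, by tensorization of the logarithmic Sobolev inequality \citep[Chapter~5]{ledoux}.
\end{itemize}

Equation (\ref{kappa}) gives $\kappa=\sum_k\mu_kq_k\le1$, and its term $k=L+1$ gives $\kappa\ge\mu_{L+1}-N\eta_{L+1}$. With Cauchy--Schwarz,
\begin{equation}
c\le\kappa\le1,\qquad 1-\gamma=\kappa^{-1}\sum_k\mu_kq_k^2\ge\kappa .\label{kbounds}
\end{equation}
Put $\delta=\sqrt{\omega/D}$. Then $D^{-1/2}\le\omega\le2$ and $\delta^2\ge1/\max(N,D)$.

\begin{lem}\label{weights}
For admissible $w$ and all $k\ge0$,
\[
w_k(1-q_k)\le\frac{C\,\Gamma(w)}{\omega},\qquad \frac{w_k(1-q_k)^2}{N}\le\frac{C\,\Gamma(w)}{D},\qquad\Gamma(w)\ge cD^{-L-1}.
\]
\end{lem}
\begin{proof}
The first two claims are trivial if $\eta_k=0$. If $\eta_0>0$, then $N\ge D/L$, so $\gamma_1\ge cD/N\ge cD\gamma_0$. This proves the second claim for $k=0$. For $k\ge1$ its left side is $w_k\gamma_k/B_k\le\Gamma(w)/D$.

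For $l<k\le L+1$ we have $q_k\ge c$, hence $\gamma_k\ge c(1-q_k)$, which gives the first claim. For $k>L+1$ we have $\eta_k\le1/B_{L+2}\le\eta_{L+1}$, hence $w_k(1-q_k)\le2w_{L+1}(1-q_{L+1})$. For $k\le l$, use $w_k\le w_l\le w_{l+1}$ and $\gamma_l+\gamma_{l+1}\ge c\omega$. The last inequality follows from (\ref{kappa}) if $l\ge1$, and from the above bound on $\gamma_1$ if $l=0$ and $\eta_0>0$. Finally, $\Gamma(w)\ge\gamma_{L+1}/2\ge cD^{-L-1}$.
\end{proof}

\subsection{Geometry of the samples}

Let $X=(x_1,\dots,x_N)$, and let $\lambda_{\min}$ be the least eigenvalue of $\Theta(X)$. For a set $J$ of indices, let $s_J(\cdot,x)$ be the projection of $\Theta_x$ in $\cH$ onto the orthogonal complement of $\{\Theta_{x_i}:i\notin J\}$. The kernel $s_J$ is symmetric and $|s_J|\le1$. Put $p_i(x)=s_{\{i\}}(x,x)$, so that $1/p_i(x_i)=[\Theta(X)^{-1}]_{ii}$.

Since there is no ridge, expectations require control of nearly singular samples.

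\begin{lem}\label{negative}
$\Theta(X)$ is almost surely invertible, and $\E\lambda_{\min}^{-4}\le D^C$.
\end{lem}
\begin{proof}
Put $j=L+1$. A feature map for $\Theta$ is $(\sqrt{a_k}\,x^{\otimes k})_k$, with its mean subtracted in the centered case. Hence $p_1(x_1)\ge a_j\operatorname{dist}(x_1^{\otimes j},V)^2$, where $V$ is spanned by $\E x^{\otimes j}$ and $x_2^{\otimes j},\dots,x_N^{\otimes j}$. We show that for every fixed $V$ of dimension at most $D^L$ and $0<t<1$,
\begin{equation}
\vartheta:=\Pr\big(\operatorname{dist}(x^{\otimes j},V)\le t\big)\le\big((2D)^{4j}t\big)^{D/(8j)}.\label{smallball}
\end{equation}
This gives $\E p_1(x_1)^{-4}\le D^C$, and the lemma follows from $\lambda_{\min}^{-1}\le\sum_i1/p_i(x_i)$.

Assume $\vartheta>0$. Let $Z$ be uniform on the points of the unit ball whose direction lies in the event of (\ref{smallball}). The ball contains $[-D^{-1/2},D^{-1/2}]^D$. So the relative entropy of $Z$ with respect to the uniform law on $[-1,1]^D$ is at most $\log(1/\vartheta)+\frac D2\log D$. By the chain rule it equals $\sum_id_i$, where $d_i\ge0$ is the mean relative entropy of $Z_i$ given $Z_1,\dots,Z_{i-1}$. At least $D/2$ indices therefore satisfy
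\[
d_i\le d:=\log D+(2/D)\log(1/\vartheta).
\]
Call them good. We have $\frac12\int_{-1}^1|u-a|^{-1/2}du\le2$ for all real $a$. The Gibbs variational inequality then gives, for good $i$ and any function $a$ of $Z_1,\dots,Z_{i-1}$,
\[
\E\log|Z_i-a|\ge-2(d+\log2).
\]

Order the monomials $Z^I=\prod_{i\in I}Z_i$, for $j$-element sets $I$ of good indices, by $\sum_{i\in I}2^i$. Let $F$ be $Z^I$ plus a linear combination of earlier monomials, and let $i=\max I$. Then $F=Z_iF_1+F_0$, where $F_0$ and $F_1$ depend only on $Z_1,\dots,Z_{i-1}$, and $F_1$ has the same form with leading monomial $Z^{I\setminus\{i\}}$. Induction on the degree gives $\E\log|F|\ge-2j(d+\log2)$. By Jensen's inequality,
\[
\E F^2\ge\chi:=(2D)^{-4j}\vartheta^{8j/D}.
\]
By Gram--Schmidt, the matrix $(\E Z^IZ^{I'})$ has determinant at least $\chi^n$, where $n\ge2D^L$ is its size.

The vector $(Z^I)_I$ is a coordinate projection of $Z^{\otimes j}$. It has norm at most one and lies within $t$ of a fixed subspace of dimension at most $n/2$. So all eigenvalues of the matrix are at most one, and at least half are at most $t^2$. Thus $\chi^n\le t^n$, which is (\ref{smallball}).
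\end{proof}

\begin{lem}\label{geometry}
There is a deterministic $\kappa'\in[c,1]$ such that the following event $G$ is overwhelming:
\begin{itemize}
\item[(a)] $\lambda_{\min}\ge c$, and $\sup_{k\ge1}|Q_k(x_i^\top x_j)|\lesssim D^{-1/2}$ for $i\ne j$;
\item[(b)] $\|s_J(\cdot,x_j)\|^2\lesssim1/\max(N,D)$ whenever $j\in J$ and $|J|\le2$;
\item[(c)] $|p_1(x_1)-\kappa'|\lesssim\delta$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $M=2L+2$, $\psi(x)=P_{\le M}\Theta_x$, $\psi_i=\psi(x_i)$ and $\lambda=\sum_{k>M}\mu_k\ge c$. Markov's polynomial inequality $|Q_k'|\le k^2$ shows that $\psi$ is $M$-Lipschitz into $\cH$. The event that $|x_i^\top x_j|\le D^{-1/2}\log D$ for all $i\ne j$ is overwhelming. On it, (\ref{gegen}) gives
\begin{equation}
\Theta(X)=(\langle\psi_i,\psi_j\rangle_\cH)_{ij}+\lambda I+\mathcal E,\qquad\|\mathcal E\|_{op}\le1/D,\label{split}
\end{equation}
and (a) follows.

(b) On $P_{\le M}\cH$ we have $\E\,\psi_i\otimes\psi_i=S$, and the event
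\begin{equation}
NS\preceq2\Big(\log^2D+\sum_i\psi_i\otimes\psi_i\Big)\label{chernoff}
\end{equation}
is overwhelming. This is trivial for $N\le\log^2D$. Otherwise apply (C1) to the operators $N^{-1}(S+t)^{-1/2}(\psi_i\otimes\psi_i+t)(S+t)^{-1/2}$, with $t=N^{-1}\log^2D$ and $\varrho=2/\log^2D$. Let $G_0$ be the intersection of the two overwhelming events so far.

The function $u=s_J(\cdot,x_j)$ has $\|u\|_\cH\le1$ and vanishes at all but two samples. On $G_0$, we have $\sum_i(P_{>M}u)(x_i)^2\le\|\lambda I+\mathcal E\|_{op}\le2$. Hence $\sum_i(P_{\le M}u)(x_i)^2\le8$, and (\ref{chernoff}) gives $N\|P_{\le M}u\|^2\lesssim1$. Also $\|P_{>M}u\|^2\le1/B_{M+1}\le1/N$. This proves (b) for $N\ge D/L$. In the centered case we have in addition $\|u\|^2\le\sup_k\eta_k\le1/D$.

(c) We have $p_1(x_1)=\min\{\beta^\top\Theta(X)\beta:\beta_1=1\}$. By (\ref{split}), on $G_0$ this differs by $O(1/D)$ from
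\[
\tilde p(X)=\min_{\beta_1=1}\big(\|u\|_\cH^2+\lambda|\beta|^2\big)\in[\lambda,1],\qquad u=\sum_i\beta_i\psi_i .
\]
Write $\beta=(1,\beta')$ and $\bar u=u-P_{>l}\psi_1=P_{\le l}\psi_1+\sum_{i\ge2}\beta_i\psi_i$. Up to an additive constant, the objective is $\Phi(\beta')+2\xi^\top\beta'$, where
\[
\Phi(\beta')=\|\bar u\|_\cH^2+\lambda|\beta'|^2,\qquad\xi_i=\langle P_{>l}\psi_1,\psi_i\rangle_\cH\quad(i\ge2).
\]
Let $X\in G_0$. By (\ref{gegen}), $|\xi|^2\lesssim N/D^{l+1}\le\omega$. By (\ref{chernoff}) and $\|\psi_1\|_\cH\le1$,
\[
\min\Phi=\lambda\Big\langle P_{\le l}\psi_1,\Big(\lambda+\sum_{i\ge2}\psi_i\otimes\psi_i\Big)^{-1}P_{\le l}\psi_1\Big\rangle_\cH\lesssim\frac1N\sum_{k\le l}B_k\lesssim\omega .
\]
Since $|2\xi^\top\beta'|\le\Phi(\beta')/2+2|\xi|^2/\lambda$, the minimizer defining $\tilde p(X)$ satisfies $\|\bar u\|_\cH^2+|\beta'|^2\lesssim\omega$.

Use this same $\beta$ for any configuration $X'$ at distance $d$ from $X$. Then $u$ changes by $\psi(x_1')-\psi_1$ plus a vector of norm at most $M|\beta'|d$. Because $\|P_{>l}\psi(x)\|_\cH$ does not depend on $x$,
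\[
\langle u,\psi(x_1')-\psi_1\rangle_\cH\le\langle\bar u,\psi(x_1')-\psi_1\rangle_\cH\le M\|\bar u\|_\cH\,d .
\]
Expanding the square and using $\|u\|_\cH\le1$, we obtain
\begin{equation}
\tilde p(X')\le\tilde p(X)+\tO(\sqrt\omega\,d+d^2)\qquad(X\in G_0).\label{semi}
\end{equation}
Let $\kappa'$ be a median of $\tilde p$. Both $G_0\cap\{\tilde p\le\kappa'\}$ and $G_0\cap\{\tilde p\ge\kappa'\}$ have measure at least $1/3$. By (C2), with overwhelming probability $X$ lies in $G_0$ and within $D^{-1/2}\log D$ of both sets. Applying (\ref{semi}) in both directions gives $|\tilde p(X)-\kappa'|\lesssim\delta+1/D\lesssim\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{one}}

Let $\alpha=\Theta(X)^{-1}y$, so that $r=f-\sum_i\alpha_i\Theta_{x_i}$. We measure all errors relative to $T=\E\alpha_1^2$.

\medskip\noindent{\bf The exceptional event.}
A rotation-invariant function of $X$ is independent of each single $x_i$. For a non-negative such function $\Xi$, it follows that $\E[\Xi|y|^2]=N(\|f\|^2+\sigma^2)\E\,\Xi$. Both $\lambda_{\min}$ and $G$ are rotation invariant. Lemmas~\ref{negative} and~\ref{geometry} therefore give $T\le C(\|f\|^2+\sigma^2)$. Conversely, $|y|\le N|\alpha|$ gives $\|f\|^2+\sigma^2\le N^2T$. By Cauchy--Schwarz and the same lemmas,
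\begin{equation}
\E\big[\lambda_{\min}^{-2}|y|^2\,1_{G^c}\big]=O(D^{-A})\,T\qquad\text{for every fixed }A.\label{bad}
\end{equation}
Every coefficient of the fit to any subsample is at most $|y|/\lambda_{\min}$ in absolute value. Thus (\ref{bad}) disposes of $G^c$ in each estimate below.

\medskip\noindent{\bf Deleting one sample.}
Let $r_J$ be the residual when the samples in $J$ are deleted. Block elimination gives
\begin{equation}
r=r_J-\sum_{j\in J}\alpha_js_J(\cdot,x_j),\qquad\sum_{j\in J}s_J(x_i,x_j)\alpha_j=r_J(x_i)+\varepsilon_i\quad(i\in J).\label{schur}
\end{equation}
Write $r_i=r_{\{i\}}$ and $\bar\alpha_i=r_i/p_i$. These functions do not depend on sample $i$, and $\bar\alpha_i(x_i)$ is the average of $\alpha_i$ over $\varepsilon_i$. By (\ref{schur}), Jensen's inequality and Lemma~\ref{geometry}(b,c),
\begin{gather*}
\E\|r-r_1\|^2\lesssim\delta^2T,\qquad\E\|\bar\alpha_1\|^2\le T,\qquad
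\E\|r_1-\kappa'\bar\alpha_1\|^2\le\E[(p_1(x_1)-\kappa')^2\alpha_1^2]\lesssim\delta^2T,\\
\sigma^2+\E\|r_1\|^2=\E[p_1(x_1)^2\alpha_1^2]=(\kappa'^2+\tO(\delta))T .
\end{gather*}
By the triangle inequality and exchangeability,
\begin{equation}
U=(\kappa'^2+\tO(\delta))T,\qquad\E\|r-\kappa'\bar\alpha_i\|^2\lesssim\delta^2T .\label{loo}
\end{equation}
In particular, $U\le C(\|f\|^2+\sigma^2)$.

\medskip\noindent{\bf Identification of $\kappa'$.}
Let $\E_i$ be the average over $(x_i,\varepsilon_i)$. We have $\E_i[\alpha_i\Theta_{x_i}]=S\bar\alpha_i$, so $\E r=f-NS\,\E\bar\alpha_1$. With $\mathbf q'=\kappa'(\kappa'+NS)^{-1}$, this reads
\[
\E r=\mathbf q'f+(I-\mathbf q')\,\E[r-\kappa'\bar\alpha_1].
\]
Apply it with $\sigma=0$ to a unit harmonic $f=Y$ of degree $k$, for which $T\le C$. Denoting the corresponding $r_1$ by $r_1^Y$, we get
\[
\E\langle Y,r_1^Y\rangle=\frac{\kappa'}{\kappa'+N\eta_k}+\tO(\delta),
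\]
uniformly in $Y$ and $k$. Mercer's expansion gives $\int p_1=\sum_Y\eta_Y\langle Y,r_1^Y\rangle$, where $Y$ runs over an orthonormal eigenbasis with eigenvalues $\eta_Y$. The terms are non-negative, because the residual map is an orthogonal projection in $\cH$. Take expectations, use Lemma~\ref{geometry}(c), and divide by $\kappa'$:
\[
\sum_k\frac{\mu_k}{\kappa'+N\eta_k}=1+\tO(\delta).
\]
As a function of $\kappa'\in(0,1]$, the left side has derivative at most $-c$, from the term $k=L+1$. Hence $|\kappa'-\kappa|\lesssim\delta$, and (\ref{loo}) holds with $\kappa$ in place of $\kappa'$.

\medskip\noindent{\bf Mean.}
Put $\phi_i=\mathbf q\Theta_{x_i}$ and $\zeta_i=(I-\E_i)[\alpha_i\phi_i]$. Since $\mathbf qS=(\kappa/N)(I-\mathbf q)$, we have the exact identity
\begin{equation}
r=\mathbf qf-\sum_i\zeta_i+(I-\mathbf q)\hat z,\qquad\hat z=\frac1N\sum_i(r-\kappa\bar\alpha_i).\label{identity}
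\end{equation}
By (\ref{loo}), $\E\|\hat z\|^2\lesssim\delta^2U$. Taking $z=\E\hat z$ proves (\ref{onemean}).

\medskip\noindent{\bf Variance.}
Lemma~\ref{weights} gives $\E\|(I-\mathbf q)\hat z\|_w^2\lesssim\Gamma(w)U/D$. By (\ref{identity}) and the triangle inequality, it remains to show that
\begin{equation}
\E\Big\|\sum_i\zeta_i\Big\|_w^2=\big(1+\tO(D^{-1/2})\big)\Gamma(w)U.\label{zeta}
\end{equation}
The addition formula gives
\[
\langle\phi_i,\phi_j\rangle_w=\frac{\kappa^2}N\sum_kw_k\gamma_kQ_k(x_i^\top x_j),\qquad\|\phi_i\|_w^2=\Lambda:=\frac{\kappa^2\Gamma(w)}N .
\]
Lemma~\ref{weights} shows that $w_0\gamma_0\le C\Gamma(w)/D$. Hence $|\langle\phi_1,\phi_2\rangle_w|\lesssim D^{-1/2}\Lambda$ on $G$. For any square-integrable scalar $\Delta$, the average $\E_i[\Delta\phi_i]$ is $\mathbf qS$ applied to the function $x_i\mapsto\E_{\varepsilon_i}\Delta$. The same lemma therefore gives
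\begin{equation}
\|\E_i[\Delta\phi_i]\|_w^2\le\frac{\kappa^2}{N^2}\sup_kw_k(1-q_k)^2\;\E_i\Delta^2\le\frac{C\Lambda}D\,\E_i\Delta^2.\label{avg}
\end{equation}
In particular, $\E\|\zeta_1\|_w^2=(1+O(1/D))\Lambda T$.

For the cross terms, let $N\ge2$. Let $\alpha_1'$ be the coefficient of sample~1 when sample~2 is deleted, and define $\alpha_2'$ symmetrically. Put $\Delta_i=\alpha_i-\alpha_i'$. The vector $(I-\E_1)[\alpha_1'\phi_1]$ does not depend on sample~2, so it is uncorrelated with every vector annihilated by $\E_2$. The same holds with the indices exchanged. Thus
\begin{equation}
\E\langle\zeta_1,\zeta_2\rangle_w=\E\big\langle(I-\E_1)[\Delta_1\phi_1],\,(I-\E_2)[\Delta_2\phi_2]\big\rangle_w.\label{cross}
\end{equation}

Write $s=s_{\{1,2\}}$ and $\varrho_i=r_{\{1,2\}}(x_i)+\varepsilon_i$. By (\ref{schur}),
\[
\Delta_1=-\frac{s(x_1,x_2)\,\alpha_2}{s(x_1,x_1)},\qquad|\varrho_i|\le|\alpha_1|+|\alpha_2|.
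\]
On $G$, the Schur complement $(s(x_i,x_j))_{i,j\le2}$ has least eigenvalue at least $c$. Hence $\Delta_1^2\le Cs(x_1,x_2)^2(\varrho_1^2+\varrho_2^2)$ on $G$. Neither $s$ nor $\varrho_1$ depends on $x_2$, so Lemma~\ref{geometry}(b) gives
\[
\E[s(x_1,x_2)^2\varrho_1^2]=\E[\|s(\cdot,x_1)\|^2\varrho_1^2]\lesssim T/N .
\]
By symmetry and (\ref{bad}), $\E\Delta_i^2\lesssim T/N$.

Expand (\ref{cross}) into four terms. The term $\E[\Delta_1\Delta_2\langle\phi_1,\phi_2\rangle_w]$ is $\tO(D^{-1/2}\Lambda T/N)$. By (\ref{avg}) and Cauchy--Schwarz, so are the other three. Summing over all pairs,
\[
\E\Big\|\sum_i\zeta_i\Big\|_w^2=\big(1+\tO(D^{-1/2})\big)N\Lambda T .
\]
Since $N\Lambda T=\Gamma(w)\kappa^2T$, equation (\ref{loo}) gives (\ref{zeta}). \qed

\section{Proof of Theorem~\ref{main}}\label{app:main}

For $s\le n$, define
\[
\Pi_{ns,k}=\prod_{s<t\le n}q_{t,k},\qquad W_{ns}=\sum_k\gamma_{s,k}\Pi_{ns,k}^2,\qquad F_n=\sigma_n^2+\|\bar f_n-\tilde f_n\|^2,
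\]
and let $W_{ns}=0$ for $s>n$. The recursion (\ref{rec}) says that
\begin{equation}
\sum_kv_{n,k}=(WU)_n,\qquad U=F+WU.\label{volterra}
\end{equation}
Let $U_n^*=\sigma_n^2+\E\|\bar f_n-f_n\|^2$. Conditionally on the earlier tasks, Lemma~\ref{one} applies with $f=\bar f_n-f_{n-1}$ and $r=\bar f_n-f_n$. In particular, every $U_n^*$ is finite.

\subsection{Propagation of the variance}

For one task, $f\mapsto\E r$ is a bounded linear map that commutes with rotations. By Schur's lemma it equals $\sum_kq_k^*P_k$. Apply Lemma~\ref{one} to a unit harmonic of degree $k$, with $\sigma=0$ and $w\equiv1$. This gives
\[
U\le\big(q_k+\tO(D^{-1/2})\sqrt U\big)^2+\big(1+\tO(D^{-1/2})\big)\gamma U .
\]
By (\ref{kbounds}), $U\le Cq_k^2$. Substituting into (\ref{onemean}), we obtain, uniformly in $k$,
\begin{equation}
q_k^*=q_k+\tO(D^{-1/2})\,q_k(1-q_k).\label{qstar}
\end{equation}

Define $\Pi^*_{ns,k}$ with $q^*$ in place of $q$. By (\ref{qstar}), $q_k^*\in(0,1]$ and $(1-q_k^*)/q_k^*=(1+o(1))N\eta_k/\kappa$. Moreover, $\eta_{k+1}/\eta_k=O(1/D)$ for $k\le L$ with $\eta_k>0$, and $\sum_tN_t\eta_{L+1}=O(1/D)$. Hence both $(\Pi_{ns,k}^2)_k$ and $(\Pi_{ns,k}^{*2})_k$ are admissible. In particular,
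\begin{equation}
W_{ns}\ge cD^{-L-1}\qquad(s\le n).\label{floor}
\end{equation}

Since $1-q\le\log(1/q)$, equation (\ref{qstar}) also gives
\[
|\log\Pi^*_{ns,k}-\log\Pi_{ns,k}|\lesssim D^{-1/2}\log(1/\Pi_{ns,k}).
\]
If $\Pi_{ns,k}\ge D^{-L-1}$, the two products have ratio $1+\tO(D^{-1/2})$. Otherwise both are at most $2D^{-L-1}$. With (\ref{floor}), this shows that $\sum_k\gamma_{s,k}\Pi_{ns,k}^{*2}=(1+\tO(D^{-1/2}))W_{ns}$.

Let $V_s(w)=\E\|f_s-\E f_s\|_w^2$. For admissible $w$, the law of total variance and (\ref{onevar}) give
\[
V_s(w)=V_{s-1}\big((q_{s,k}^{*2}w_k)_k\big)+\big(1+\tO(D^{-1/2})\big)\Gamma_s(w)U_s^* .
\]
Take $w_k=\Pi_{ns,k}^{*2}$ and sum over $s\le n$. The sum telescopes, and
\begin{equation}
\E\|f_n-\E f_n\|^2=\big(1+\tO(D^{-1/2})\big)(WU^*)_n.\label{var}
\end{equation}

\subsection{Propagation of the mean}

Let $d_n=\tilde f_n-\E f_n$. Averaging (\ref{onemean}) over the earlier tasks gives $d_n=\mathbf q_nd_{n-1}+(I-\mathbf q_n)z_n$, where $\|z_n\|^2\lesssim\omega_nU_n^*/D$. Therefore
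\[
P_kd_n=\sum_{s\le n}\Pi_{ns,k}(1-q_{s,k})P_kz_s .
\]
Fix $k$. The indices with $\Pi_{ns,k}\ge D^{-L-1}$ form an interval $s_0\le s\le n$, on which
\[
\sum_{s=s_0}^n(1-q_{s,k})\le1+\log(1/\Pi_{ns_0,k})\lesssim1 .
\]
Apply Cauchy--Schwarz separately to this interval and to the at most $D^L$ remaining indices:
\[
\|P_kd_n\|^2\lesssim\sum_{s\le n}\big(\Pi_{ns,k}^2(1-q_{s,k})+D^{-L-2}\big)\|P_kz_s\|^2\lesssim\sum_{s\le n}\frac{W_{ns}}{\omega_s}\|P_kz_s\|^2 .
\]
The last step uses Lemma~\ref{weights} and (\ref{floor}). Summing over $k$ gives $\|d_n\|^2\lesssim(WU^*)_n/D$. Combining this with (\ref{var}), we obtain for every $g\in L^2$
\begin{equation}
\E\|g-f_n\|^2=\big(1+\tO(D^{-1/2})\big)\big(\|g-\tilde f_n\|^2+(WU^*)_n\big).\label{almost}
\end{equation}

\subsection{Stability of the recursion}

Put $u_{n,k}=\sum_{s\le n}q_{s,k}(1-q_{s,k})\Pi_{ns,k}^2$. Then $u_{0,k}=0$ and $u_{n,k}=q_{n,k}^2u_{n-1,k}+q_{n,k}(1-q_{n,k})$. Induction gives $u_{n,k}\le q_{n,k}-q_{n,k}^2/2\le1/2$. By (\ref{kappa}) and (\ref{kbounds}),
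\[
\sum_sW_{ns}\kappa_s=\sum_k\mu_ku_{n,k}\le\kappa_n-\kappa_n^2/2\le(1-c)\kappa_n .
\]
As $c\le\kappa_s\le1$, every non-negative vector $F'$ satisfies
\begin{equation}
(W^jF')_n\le C(1-c)^j\max_{s\le n}F'_s .\label{contract}
\end{equation}

Take $g=\bar f_n$ in (\ref{almost}). For some $0<\epsilon\lesssim D^{-1/2}$ we have, entrywise,
\[
(1-\epsilon)(F+WU^*)\le U^*\le(1+\epsilon)(F+WU^*).
\]
Iterating, with remainders that vanish by (\ref{contract}), gives
\[
\sum_{j\ge0}(1-\epsilon)^{j+1}W^jF\le U^*\le\sum_{j\ge0}(1+\epsilon)^{j+1}W^jF,\qquad U=\sum_{j\ge0}W^jF .
\]
By (\ref{floor}), $\max_{s\le n}F_s\le CD^{L+1}U_n$. So for a large constant $C'$, the terms with $j>C'\log D$ contribute at most $U_n/D$ to the $n$-th entry of each series. In the other terms, $(1\pm\epsilon)^{j+1}=1+\tO(D^{-1/2})$. Hence $U_n^*=(1+\tO(D^{-1/2}))U_n$ for all $n$. Substituting into (\ref{almost}) and using (\ref{volterra}) proves the theorem. \qed

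\section{Derivation of Corollary~\ref{replica}}\label{app:replica}

We average (\ref{rec}) over the targets and keep the same symbols. Note that $B_k\eta_k^2q_k^2=\kappa^2\gamma_k/N$.

(i) The first task gives $U_1=\kappa_A^2\gamma_A/(N_A(1-\gamma_A))$, and hence $v_{1,k}=B_k\eta_k^2q_{A,k}^2\gamma_A/(1-\gamma_A)$. Since $\tilde f_2=\mathbf q_B(I-\mathbf q_A)\bar f_A+(I-\mathbf q_B)\bar f_B$,
\[
\E\|P_k(\bar f_B-\tilde f_2)\|^2=B_k\eta_k^2q_{B,k}^2\big[q_{A,k}^2+2(1-\rho)(1-q_{A,k})\big].
\]
Substitution into (\ref{rec}) gives $U_2=E_{A\to B}$. Changing the test target from $\bar f_B$ to $\bar f_A$ adds $2\E\langle\bar f_B-\bar f_A,\tilde f_2\rangle$, which is the second term of $E^{back}_{A\to B}$.

(ii) Write the predicted error per eigenfunction as $\eta_i\tilde e_{n,i}$, so that $\tilde e_{0,i}=\eta_i$. The recursion becomes
\[
U_n=\frac{\sigma^2+\tilde q^\top\tilde e_{n-1}}{1-\gamma},\qquad\tilde e_n=\mathcal Q\tilde e_{n-1}+\frac{N\sigma^2}{\kappa^2(1-\gamma)}\tilde q .
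\]
We have $\mathcal Q\tilde e_0=\tilde q/(1-\gamma)$. Iterating and computing $U_{n+1}-\sigma^2$ gives the formula. \qed

\section{Proofs for many tasks with one target}\label{app:many}

Here $F_n\le1$, so $U_n\le C$ by (\ref{contract}). Theorem~\ref{main} with $L=m+1$ gives $\cL_n=U_n+o(1)$ uniformly. Put
\[
\theta_k=\frac{\mu_kq_k}{\kappa(1+q_k)},\qquad\text{so that}\qquad\gamma_k=(1-q_k^2)\theta_k .
\]

\subsection{Proof of Theorem~\ref{stair}}

We may pass to a subsequence on which $t_{m-1}$ and $t_m$ converge, and we use the same symbols for their limits. We have $q_k\to0$ for $1\le k\le l$, and $q_k\to1$ uniformly for $k>l$. Hence $\kappa\to b_l$, and $\theta_k\to1_{k>l}\,a_k/(2b_l)$ in $\ell^1$. For equal sizes,
\[
F_n=\sigma^2+\sum_kq_k^{2n}\|P_k\bar f\|^2,\qquad W_{ns}=\sum_k\theta_k(1-q_k^2)q_k^{2(n-s)} .
\]
Thus $W$ is convolution with a mixture of geometric laws, whose total mass tends to $1/2$.

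Let $\tau<\infty$ and $\nu=2a_m/b_l$, and give each task the duration $N/B_m$. If $jN/B_m\to s>0$, then $q_k^{2j}$ tends to $0$ for $1\le k<m$, to $e^{-\nu s}$ for $k=m$, and uniformly to $1$ for $k>m$. On bounded intervals, the mixture therefore converges weakly to
\[
(1-H_{m-1})\,\delta_0+(H_{m-1}-H_m)\,\nu e^{-\nu s}\,ds .
\]
The forcing $F$ is bounded and converges locally uniformly on $s>0$ to $t_m+(t_{m-1}-t_m)e^{-\nu s}$.

Convolution powers of the limit measure have no atom away from zero. So each term of $U_n=\sum_j(W^jF)_n$ converges, and the terms are dominated by a geometric sequence. Hence $U_n\to u(\tau)$, where
\[
H_{m-1}u(\tau)=t_m+(t_{m-1}-t_m)e^{-\nu\tau}+(H_{m-1}-H_m)\int_0^\tau\nu e^{-\nu(\tau-s)}u(s)\,ds .
\]
Differentiation gives $H_{m-1}u'=-\nu(H_mu-t_m)$, with $u(0+)=t_{m-1}/H_{m-1}$. The solution is the stated curve.

For $\tau=\infty$, give each task the duration $1/n$. The measure converges to $(1-H_m)\delta_0$ and the forcing to $t_m$, so $U_n\to t_m/H_m$. \qed

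\subsection{Proof of Theorem~\ref{worst}}

Let $e_{n,k}=\|P_k(\bar f-\tilde f_n)\|^2+v_{n,k}$. Then
\begin{equation}
e_{n,k}=q_{n,k}^2e_{n-1,k}+(1-q_{n,k}^2)\,\theta_{n,k}U_n,\qquad U_n=\sigma^2+\sum_{k\ge1}e_{n,k}.\label{energy}
\end{equation}
Task $n$ changes $\sum_{k>m}e_{n,k}$ by $O(N_n/B_{m+1})$. Hence $\sigma^2+\sum_{k>m}e_{n,k}=t_m+o(1)$, uniformly over all schedules. After the first task, $e_{1,k}=o(1)$ for $1\le k\le m$. This proves $\cL_1=t_m+o(1)$.

Successive eigenvalues $\eta_1,\dots,\eta_{m+1}$ differ by factors of order $D$. So every sequence of sizes $N\le R$ has a subsequence for which, with some $j\in\{1,\dots,m\}$ and $q\in[0,1]$,
\begin{equation}
q_k\to0\quad(1\le k<j),\qquad q_j\to q,\qquad q_k\to1\quad(k>j).\label{type}
\end{equation}
Along it, $\kappa\to\bar\kappa=a_jq+b_j$ and $\theta_j\to\bar\theta=a_jq/(\bar\kappa(1+q))\le\theta_j^*$. Also
\begin{equation}
1-\gamma\to1-(1-q^2)\bar\theta=(b_j+a_jq^2)/\bar\kappa .\label{gammalimit}
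\end{equation}
From the definition of $\theta_k^*$,
\begin{equation}
a_k/(2b_{k-1})\le\theta_k^*<a_k/b_{k-1}<1.\label{thetabounds}
\end{equation}

\medskip\noindent{\bf Upper bound.}
Fix $\xi>0$ so small that $\vartheta_k=\theta_k^*+\xi\le a_k/b_{k-1}$ for $1\le k\le m$. Put $u_{m+1}=t_m+\xi$ and $u_k=u_{k+1}/(1-\vartheta_k)$. Then $u_k/b_{k-1}$ is non-decreasing in $k$. We claim that for large $D$,
\[
e_{n,k}\le\vartheta_ku_k=u_k-u_{k+1}\qquad(n\ge1,\ 1\le k\le m).
\]
This holds for $n=1$. If it holds for $n-1$, then (\ref{energy}) gives, with $N=N_n$,
\[
U_n\le\bar U:=\frac1{1-\gamma}\Big(u_{m+1}+\sum_{k=1}^mq_k^2\vartheta_ku_k\Big).
\]
By (\ref{energy}), it suffices to prove $\theta_k\bar U/u_k\le\vartheta_k$ for all $N\le R$ and large $D$. This ratio does not depend on $t_m$ or $n$. It is therefore enough to show that its limit along each sequence of type (\ref{type}) is at most $\theta_k^*$.

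For $k<j$, we have $\theta_k\to0$. For $k=j$, equation (\ref{gammalimit}) gives
\[
\frac{\bar U}{u_j}\to\frac{1-(1-q^2)\vartheta_j}{1-(1-q^2)\bar\theta}\le1,
\]
and $\bar\theta\le\theta_j^*$. For $k>j$, use $\vartheta_j/(1-\vartheta_j)\le a_j/b_j$ to get
\[
\lim\frac{\bar U}{u_{j+1}}\le\Big(1+\frac{q^2a_j}{b_j}\Big)\frac{\bar\kappa}{b_j+a_jq^2}=\frac{\bar\kappa}{b_j}.
\]
Since $\theta_k\to a_k/(2\bar\kappa)$ and $u_{j+1}/b_j\le u_k/b_{k-1}$, the limit of $\theta_k\bar U/u_k$ is at most $a_k/(2b_{k-1})\le\theta_k^*$.

The claim follows. Summing it gives $U_n\le u_1$, and letting $\xi\to0$ proves the upper bound.

\medskip\noindent{\bf Lower bound.}
Fix $j\le m$ and $q\in(0,1)$. Take $N=\lfloor B_j(1-q)(a_j+b_j/q)/a_j\rfloor$. Any limit point $q'$ of $q_j$ satisfies $\lim N\eta_j=(1-q')(a_j+b_j/q')$. The right side is strictly decreasing in $q'$, so $q'=q$ and (\ref{type}) holds.

Up to $o(1)$, a task of this size sets $e_k=0$ for $k<j$ and preserves $e_k$ for $j<k\le m$. It replaces $e_j$ by the solution $e_j^+$ of
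\[
e_j^+=q^2e_j+(1-q^2)\,\bar\theta\,(t+e_j^+),\qquad t=t_m+\sum_{j<k\le m}e_k .
\]
This affine map has slope $q^2/(1-(1-q^2)\bar\theta)<1$. At its fixed point, $t+e_j=t/(1-\bar\theta)$.

Run $J$ such tasks for $j=m$, then for $j=m-1$, and so on down to $j=1$. For fixed $J$ this uses $O(D^m)$ samples, which is less than $R-N_1$. Let $D\to\infty$, then $J\to\infty$, and finally let $q$ approach the maximizer in each phase. Phase $j$ then multiplies the loss by $1/(1-\theta_j^*)$, which proves the lower bound.

\medskip\noindent{\bf Divergence.}
We have $\prod_{k=1}^m(1-a_k/b_{k-1})=b_m/b_0\to0$, so $\sum_ka_k/b_{k-1}=\infty$. By (\ref{thetabounds}), $\sum_k\theta_k^*=\infty$, and the product in the theorem diverges. \qed

\end{document}
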